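# THE CHARACTERIZATION OF FINITE-MEMORY AUTOMATA VIA FINITE ALPHABETS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the languages of simple deterministic finite-memory automata can be recognized by counting states. Let $L$ be any language over an infinite alphabet that is closed under renaming letters, and let $s(N)$ be the size of the minimum DFA for its restriction to $N$ letters. If $s(N)<2^{N-1}$ for all large $N$, then one finite-memory automaton accepts $L$, and so $s(N)$ is polynomially bounded. No uniformity or computability is assumed, and the threshold is optimal up to a factor of two. The same holds for weighted register automata, with Hankel rank in place of DFA size and with threshold $\binom{N}{\lfloor N/2\rfloor}$. As a consequence, the deterministic one-pass space and the deterministic communication complexity of every such language are either $O(\log N)$, or at least $N-O(\log N)$ infinitely often. For streams of length $m$, one-pass space $N^{1-\delta}\,\mathrm{polylog}\,m$ can always be reduced to $\log N\cdot\mathrm{polylog}\,m$. Finally, we show that the characterization fails for nondeterministic and for probabilistic automata.

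## 1. Introduction

Finite-memory automata were introduced by Kaminski and Francez (1994) as acceptors over an infinite alphabet whose restriction to each finite alphabet is regular. Sakamoto (1998) based a learning method on this property. He applies the technique of Angluin (1987) over a finite alphabet, makes the resulting DFA closed under permutations of letters, and converts it to a simple deterministic finite-memory automaton (simple DFMA). His motivation is that one such automaton describes a whole sequence of regular languages over growing alphabets, provided that they express a common property.

This raises the converse question: which sequences have such a description? Closure under permutations is not enough. The property that every letter occurs an even number of times is regular over each finite alphabet, but no finite-memory automaton expresses it. The known characterizations of the deterministic class are Myhill–Nerode theorems, due to Francez and Kaminski (2003), Benedikt, Ley and Puppis (2010), and Bojańczyk, Klin and Lasota (2014). They require that the residuals over the infinite alphabet be finite in number up to renaming. Bojańczyk, Klin and Moerman (2021) developed a corresponding theory for weighted register automata. Yaghoubi, Bojańczyk, Lopez and Stefański (2026) approached regularity through two-party protocols whose messages contain letters that may only be compared for equality. In all these works, the finiteness condition is imposed over the infinite alphabet.

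We prove that a weak numerical condition on the finite restrictions is sufficient. A permutation closed language is accepted by a simple DFMA iff, for all large $N$, its restriction to $N$ letters has a DFA with fewer than $2^{N-1}$ states. Likewise, an invariant function is computed by a weighted register automaton iff its Hankel rank over $N$ letters is eventually below $\binom{N}{\lfloor N/2\rfloor}$ (Theorem 3.5). The finite automata may sort or hash letters, count, and use arbitrary advice depending on $N$. Below these thresholds, all such abilities can be replaced by a fixed number of registers and equality tests.

The result has three kinds of consequences. First, it delimits the method of learning through DFAs. Among permutation closed targets, such a method can run in time $O((2-\varepsilon)^N)$ only on the class that Sakamoto considered. Second, it gives speed-up theorems for streaming and communication whose statements do not mention registers. For example, no permutation closed language has deterministic one-pass space complexity $\sqrt N$ up to polylogarithmic factors in $N$ and the input length. Intermediate powers of $N$ do occur for randomized approximation (Indyk and Woodruff (2005)). Third, if a permutation closed language and its complement have NFAs of size $2^{o(\sqrt N)}$, then one weighted register automaton computes the language. This is a nonuniform counterpart of a theorem of Klin, Lasota and Toruńczyk (2021), who obtain a deterministic automaton from two complementary register automata without guessing.

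The proof takes two ideas from Sakamoto (1998): lifting a finite automaton to the infinite alphabet, and testing equivalence on a finite alphabet. His lifting uses $N$ registers. We show that below the thresholds fewer than $N/2$ are needed. This is just few enough to force the lifts from $N$ and $N+1$ letters to be equivalent, so that all the lifts coincide. The principle that small orbits have small supports is familiar from symmetric circuits (Anderson and Dawar (2017)), and gaps between polynomial and exponential growth are known for free spectra of varieties (Berman (1995)). Other borrowed tools are credited where they are used.

Section 2 fixes the models and the standard facts that we need. Section 3 gives the two liftings, the main theorem, its consequences and its limits. Section 4 lists some remaining questions.

## 2. Preliminaries

Let $\Omega=\{a_1,a_2,\ldots\}$ and $\Sigma_N=\{a_1,\ldots,a_N\}$. The set of letters in a string or tuple $w$ is written $[w]$. Logarithms are binary. A function $f:\Omega^*\to\mathbb Q$ is *invariant* if $f(\pi w)=f(w)$ for every permutation $\pi$ of $\Omega$. We identify a language with its characteristic function, and call it *permutation closed* if this function is invariant. The same terms apply over a finite alphabet.

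Permutations act on functions by $(\pi g)(v)=g(\pi^{-1}v)$. We write $g_u$ for the function $v\mapsto g(uv)$. The functions $f_u$ are the *rows* of $f$. If $f$ is invariant, then $\pi f_u=f_{\pi u}$. A set $T$ *supports* $g$ if every permutation fixing $T$ pointwise fixes $g$.

DEFINITION 2.1. (Kaminski and Francez (1994), Sakamoto (1998)) A *simple DFMA* with $k$ windows has a finite set $Q$ of states, an initial state, a set of final states, and maps $\varrho:Q\to\{1,\ldots,k\}$ and $\delta:Q\times\{1,\ldots,k\}\to Q$. Its windows are initially blank. When it reads $a$ in state $q$, it writes $a$ into window $\varrho(q)$ unless some window already holds $a$. It then enters $\delta(q,i)$, where $i$ is the window holding $a$.

The following model is a form of the weighted automata of Bojańczyk, Klin and Moerman (2021).

DEFINITION 2.2. A *weighted register automaton of dimension $k$* has a finite set $Q$ of states, each with an arity at most $k$. A *configuration* $x$ is a state together with a tuple of distinct letters whose length is its arity, and $[x]$ is the set of these letters. Each state has a rational initial weight and a rational final weight, and the initial weight is zero if the arity is positive. The transition weights $\mu(x,a,x')\in\mathbb Q$ are invariant under permutations of $\Omega$, and vanish unless $[x']\subseteq[x]\cup\{a\}$. The value of a string is the sum, over its runs, of the products of their weights.

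The automaton is *deterministic* if all weights are 0 or 1, exactly one state has initial weight 1, and each pair $(x,a)$ has exactly one successor of weight 1.

Such an automaton has a finite description, and the function it computes is invariant.

PROPOSITION 2.3. *A simple DFMA with $k$ windows is equivalent to a deterministic register automaton of dimension $k$. A deterministic register automaton of dimension $k$ is equivalent to a simple DFMA with $k+1$ windows.*

PROOF. For the first claim, record in the state which windows are blank. For the second, record in the state which window holds each entry of the current tuple, and let $\varrho$ select one of the other windows. The window in which the input letter is found or written tells which entry, if any, it equals. By invariance, this determines the next state and the windows of the next tuple. □

DEFINITION 2.4. We use three measures, each of which may be infinite.

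- $s_L(N)$ is the number of states of the minimum complete DFA for $L\cap\Sigma_N^*$.
- $r_f(N)$ is the rank of the *Hankel matrix* $(f(uv))_{u,v\in\Sigma_N^*}$.
- $c_L(N)$ is the least worst-case number of bits in a deterministic protocol by which Alice, holding $u\in\Sigma_N^*$, and Bob, holding $v\in\Sigma_N^*$, both learn whether $uv\in L$.

As usual, $r_L(N)\le 2^{c_L(N)}$, and $r_L(N)$ is at most the size of any unambiguous finite automaton for $L\cap\Sigma_N^*$. We also use the following bound.

PROPOSITION 2.5. (Aho, Ullman and Yannakakis (1983)) *If the ones of a Boolean matrix are covered by $n_1$ monochromatic rectangles and its zeros by $n_0$, then its deterministic communication complexity is $O(\log(n_0+2)\log(n_1+2))$.*

Let $|\Sigma|=N$. Every finite-dimensional rational representation of $\mathrm{Sym}(\Sigma)$ is a direct sum of Specht modules $S^\lambda$, indexed by the partitions $\lambda$ of $N$. The dimension of $S^\lambda$ is the number of standard tableaux of shape $\lambda$ (Sagan (2001)). We call $N-\lambda_1$ the *level* of $S^\lambda$.

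PROPOSITION 2.6. *(a) $S^\lambda$ occurs in the permutation module $\mathbb Q[\Sigma^j]$ iff its level is at most $j$.*

*(b) If $S^\lambda$ has level $j\le N/2$, then $\dim S^\lambda\ge\binom Nj-\binom N{j-1}$.*

PROOF. Part (a) is Young's rule, applied to the orbits of $\Sigma^j$. The right side in (b) counts the standard tableaux of shape $(N-j,j)$. Given one, keep its first row, and write the other entries in increasing order, row by row, into the remaining cells of $\lambda$. This is an injection into the standard tableaux of shape $\lambda$. □

## 3. Characterization by finite alphabets

For $N\ge2$, put
$$k_N=\lfloor N/2\rfloor-1 .$$
We first give two constructions that work over one alphabet $\Sigma$ of size $N$. We then compare their outputs for different $N$.

### 3.1. The deterministic lifting and its correctness

LEMMA 3.1. *Let $K\subseteq\Sigma^*$ be permutation closed, and let its minimum DFA have $n<2^{N-1}$ states. Then some deterministic register automaton of dimension $k_N$, with at most $n$ states, agrees with $K$ on $\Sigma^*$.*

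PROOF. Let $\langle Q,\Sigma,q_0,\delta,F\rangle$ be the minimum DFA. Its states are the rows of $K$, so $\mathrm{Sym}(\Sigma)$ acts on $Q$. The action fixes $q_0$, preserves $F$, and satisfies $\delta(\pi q,\pi a)=\pi\delta(q,a)$.

For a state $q$, call letters $a,b$ equivalent if $a=b$ or the transposition $(a\,b)$ fixes $q$. This relation is transitive because $(a\,c)=(a\,b)(b\,c)(a\,b)$. Call its classes the *blocks* of $q$, and let $b(q)$ be the largest size of a block. A transposition fixing $q$ and $a$ also fixes $\delta(q,a)$. Hence
$$\text{if $B$ is a block of $q$, then $B\setminus\{a\}$ lies in a block of $\delta(q,a)$.}\tag{1}$$
Thus $b(q_0)=N$, and $b$ drops by at most one along a transition.

Let $h=\lceil N/2\rceil$, and suppose that $b(q)\le h$ for some $q$. All states are reachable, so $b$ takes every value $j$ with $h\le j\le N$. By symmetry, every $j$-element subset of $\Sigma$ is then a block of some state with $b=j$. A state has at most one such block if $j>N/2$, and at most two if $j=N/2$. Therefore
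$$n\ \ge\ \sum_{j>N/2}\binom Nj+\frac12\binom N{N/2}\ =\ 2^{N-1},$$
where the second term is omitted for odd $N$. This contradicts the hypothesis.

So every state $q$ has a unique block of size at least $h+1$. Let $S(q)$ be its complement. Then $|S(q)|\le k_N$ and $S(\pi q)=\pi S(q)$, and every permutation fixing $S(q)$ pointwise fixes $q$. If $B$ is the large block of $q$, then $B\setminus\{a\}$ has at least $h$ elements, so it meets the large block of $\delta(q,a)$. By (1),
$$S(\delta(q,a))\subseteq S(q)\cup\{a\}.\tag{2}$$

Consider the pairs $(q,y)$, where $y$ is an ordering of $S(q)$. Their orbits are the states of the new automaton, with arity $|y|$. On an orbit of arity $d$, the map $(q,y)\mapsto y$ is a bijection onto the tuples of $d$ distinct letters of $\Sigma$, since a permutation fixing $y$ fixes $q$. Thus the pairs correspond exactly to the configurations over $\Sigma$. Each $q$ with $|S(q)|=d$ gives $d!$ pairs, and each orbit of arity $d$ has at least $d!$ elements. So there are at most $n$ orbits.

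Let the successor of $(q,y)$ on $a$ be $(\delta(q,a),y')$, where $y'$ lists $S(\delta(q,a))$ in the order of first occurrence in $ya$. This is possible by (2), and it commutes with permutations. Hence the new orbit, and the positions of $ya$ that are copied to $y'$, depend only on the old orbit and on which entry of $y$, if any, equals $a$. All these cases occur over $\Sigma$, because $|y|<N$. We use the same rule for tuples and letters from $\Omega$.

The initial state is the orbit of $q_0$ with the empty tuple, and an orbit is final if its first components lie in $F$. On $\Sigma^*$, this automaton simulates the DFA. □

### 3.2. The weighted lifting and its correctness

In the weighted case, the level of a Specht module plays the role of $|S(q)|$. The last step of the proof treats the size of the alphabet as a scalar, as in the interpolation of symmetric groups by Deligne (2007).

LEMMA 3.2. *Let $f:\Sigma^*\to\mathbb Q$ be invariant, with Hankel rank less than $\binom N{\lfloor N/2\rfloor}$. Then some weighted register automaton of dimension $k_N$ agrees with $f$ on $\Sigma^*$.*

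PROOF. We may assume $f\neq0$. Put $k=k_N$. Let $V$ be the span of the rows of $f$, and let $V_t$ be the span of the rows $f_u$ with $|u|\le t$. These are $\mathrm{Sym}(\Sigma)$-modules, $V_0$ is trivial, and $V=V_t$ for large $t$.

The module $V_{t+1}$ is the sum of $V_t$ and the image of $V_t\otimes\mathbb Q[\Sigma]$ under the equivariant map $g\otimes a\mapsto g_a$. Suppose that all levels in $V_t$ are at most $j$. By Proposition 2.6(a), $V_t$ embeds in a sum of copies of $\mathbb Q[\Sigma^j]$. Then the tensor product embeds in a sum of copies of $\mathbb Q[\Sigma^{j+1}]$, and all levels in $V_{t+1}$ are at most $j+1$.

Consequently, if some level in $V$ exceeds $k$, then each of the levels $0,\ldots,k+1$ occurs in $V$. Proposition 2.6(b) then gives
$$\dim V\ge\sum_{j=0}^{k+1}\left(\binom Nj-\binom N{j-1}\right)=\binom N{\lfloor N/2\rfloor},$$
a contradiction. So all levels are at most $k$, and $V$ is a direct summand of $U=\mathbb Q[I\times\Sigma^k]$ for some finite set $I$.

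Extend the maps $g\mapsto g_a$, and evaluation at the empty string, from $V$ to $U$ by making them zero on an invariant complement. Together with the initial vector $f\in V$, they form a linear representation of $f$ on $U$. For $i,i'\in I$, the matrix entry of the letter $a$ from $(i,x)$ to $(i',y)$ depends only on the equalities among the entries of $(x,a,y)$. It is therefore a linear combination of *diagrams*, by which we mean indicator functions of conjunctions of such equalities. The same holds for the initial vector and the final functional. We fix such expansions.

This representation sums over letters that have not been read, so it is not yet a register automaton. Define a *pattern* to be a $k$-tuple of letters and variables, taken up to renaming of variables. A pattern $p$ over $\Sigma$ denotes the indicator vector $\langle p\rangle$ of the tuples obtained by substituting arbitrary letters of $\Sigma$ for its variables. Applying a diagram $D$ with input $a$ to $\langle p\rangle$ gives the vector
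$$y\ \mapsto\sum_{x\in\Sigma^k}\langle p\rangle(x)\,D(x,a,y).\tag{3}$$

To evaluate (3), form the classes generated by the equalities of $p$ and $D$ on the coordinates of $x$, the coordinates of $y$, the letters of $p$, and the letter $a$. If a class contains two different letters, then (3) is zero. Otherwise it equals $N^e\langle p'\rangle$. Here $e$ is the number of classes consisting only of coordinates of $x$. The pattern $p'$ assigns to each coordinate of $y$ the letter in its class or, if there is none, a variable naming that class. In particular, every letter of $p'$ is $a$ or a letter of $p$.

This rule involves only equality tests and the fixed number $N$, so it can be applied to patterns and inputs over $\Omega$. Take as configurations the pairs $(i,p)$. The tuple of such a configuration lists the distinct letters of $p$, and its state records $i$ and the shape of $p$. The transition weights are obtained by summing the rule over the fixed expansions.

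The initial vector is a linear combination of patterns without letters. The final functional is evaluated as in (3), with $a$ and $y$ absent, and its value depends only on the state. We have obtained a weighted register automaton of dimension $k$. On $\Sigma^*$ it simulates the representation on $U$, and hence computes $f$. □

### 3.3. The gap theorem and its proof

We now need a small alphabet on which equivalence can be tested. Theorem 3.13 of Sakamoto (1998) states that $k$ letters suffice for simple DFMAs with $k$ windows, but this bound is too small. The languages $\{abc: b\ne a,\ c\ne a\}$ and $\{abb:b\neq a\}$ are both accepted with two windows, and they agree on two letters. We therefore prove the auxiliary bound that we need. The argument uses the iterated differences that underlie the "cogs" of Bojańczyk, Klin and Moerman (2021).

LEMMA 3.3. *If two weighted register automata of dimension $k$ agree on $\Sigma^*$, where $|\Sigma|\ge2k+1$, then they agree on $\Omega^*$.*

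PROOF. Let $f$ be the difference of the two functions. Each row of $f$ is a linear combination of functions computed from single configurations, and each of these is supported by at most $k$ letters. Given $k+1$ disjoint transpositions, one of them avoids these letters. Since disjoint transpositions commute,
$$(1-\tau_1)\cdots(1-\tau_{k+1})f_u=0\quad\text{for all $u$ and all disjoint transpositions }\tau_1,\ldots,\tau_{k+1}.\tag{4}$$

Suppose that $f$ is nonzero on $\Omega^m$. For $0\le t\le m$, let $W_t$ be the span of the restrictions to $\Omega^{m-t}$ of the rows $f_u$ with $u\in\Sigma^t$. It is closed under $\mathrm{Sym}(\Sigma)$, and its elements satisfy (4). It suffices to prove $W_m\ne0$.

A *witness at $t$* is a triple $(g,T,P)$ such that $0\ne g\in W_t$, the finite set $T\subseteq\Sigma$ supports $g$, and $P$ is a set of disjoint transpositions of letters of $T$, each sending $g$ to $-g$. By (4), $|P|\le k$. A letter of $T$ is *loose* if no member of $P$ moves it. We show by induction that for every $t$ there is a witness without loose letters. For $t=0$, take the restriction of $f$, with $T$ and $P$ empty.

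Let $(g,T,P)$ be such a witness at $t<m$. Some letter $a$ has $g_a\ne0$. Since $T$ supports $g$ and $|T|\le2k<|\Sigma|$, we can choose $a\in\Sigma$. Replace $g$ by $g_a$ and $T$ by $T\cup\{a\}$, and delete from $P$ the transposition moving $a$, if there is one. This gives a witness at $t+1$ with at most two loose letters.

It remains to remove a loose letter $b$ from a witness $(g,T,P)$ that has at most two. Take $b'\in\Omega\setminus T$. Whether $(b\,b')$ fixes $g$ does not depend on the choice of $b'$, because $T$ supports $g$. If it fixes $g$, then $T\setminus\{b\}$ supports $g$, and we delete $b$ from $T$.

Otherwise, let $g'=g-(b\,b')g\ne0$. Every member of $P\cup\{(b\,b')\}$ sends $g'$ to $-g'$, so (4) gives $|P|\le k-1$. Thus $|T|\le2(k-1)+2=2k$, and we may choose $b'\in\Sigma\setminus T$. Then $(g',\,T\cup\{b'\},\,P\cup\{(b\,b')\})$ is a witness with one loose letter fewer. □

THEOREM 3.4. *Let $N_0\ge2$.*

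*(a) If $L\subseteq\Omega^*$ is permutation closed and $s_L(N)<2^{N-1}$ for all $N\ge N_0$, then $L$ is accepted by a deterministic register automaton of dimension $k_{N_0}$ with at most $s_L(N_0)$ states.*

*(b) If $f:\Omega^*\to\mathbb Q$ is invariant and $r_f(N)<\binom N{\lfloor N/2\rfloor}$ for all $N\ge N_0$, then $f$ is computed by a weighted register automaton of dimension $k_{N_0}$.*

PROOF. For $N\ge N_0$, let $A_N$ be the automaton obtained from the restriction to $\Sigma_N$, by Lemma 3.1 in case (a) and by Lemma 3.2 in case (b). Both $A_N$ and $A_{N+1}$ have dimension $k_{N+1}$, and they agree on $\Sigma_N^*$. Moreover,
$$2k_{N+1}+1=2\lfloor (N+1)/2\rfloor-1\le N .$$
By Lemma 3.3, they agree on $\Omega^*$. Hence every $A_N$ is equivalent to $A_{N_0}$. Every string lies in some $\Sigma_N^*$, where $A_N$ is correct. So $A_{N_0}$ is correct on all strings. □

THEOREM 3.5. *For a permutation closed language $L\subseteq\Omega^*$, the following are equivalent.*

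1. *$L$ is accepted by a simple DFMA.*
2. *$s_L(N)$ is bounded by a polynomial.*
3. *$s_L(N)<2^{N-1}$ for all sufficiently large $N$.*

*For an invariant function $f:\Omega^*\to\mathbb Q$, the following are equivalent.*

1. *$f$ is computed by a weighted register automaton.*
2. *$r_f(N)$ is bounded by a polynomial.*
3. *$r_f(N)<\binom N{\lfloor N/2\rfloor}$ for all sufficiently large $N$.*

PROOF. On inputs over $\Sigma_N$, an automaton of dimension $k$ with $n$ states visits at most $nN^k$ configurations. With Proposition 2.3, this gives $1\Rightarrow2$ in both lists. The implications $2\Rightarrow3$ are immediate, and $3\Rightarrow1$ follows from Theorem 3.4 and Proposition 2.3. □

COROLLARY 3.6. *Let $L$ be permutation closed.*

*(a) Suppose that $L$ is accepted by a deterministic one-way machine with finite control and finitely many registers, which hold input letters or finitely many constants, and which may be tested by arbitrary relations on $\Omega$. Then $L$ is accepted by a simple DFMA.*

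*(b) Suppose that, for all large $N$, either $L\cap\Sigma_N^*$ has an unambiguous automaton with fewer than $\binom N{\lfloor N/2\rfloor}$ states, or both it and its complement have NFAs with $2^{o(\sqrt N)}$ states. Then $L$ is computed by a weighted register automaton.*

*(c) Suppose that $L$ is computed by a weighted register automaton of dimension $k\ge1$, but by no simple DFMA. Then $s_L(N)\ge2^{N-1}$ for every $N\ge2k+1$.*

PROOF. In (a), the machine has polynomially many configurations over $\Sigma_N$.

In (b), an unambiguous automaton bounds $r_L(N)$ directly. The states of two complementary NFAs give rectangle covers of the ones and zeros of the Hankel matrix. Proposition 2.5 then gives $c_L(N)=o(N)$, so $r_L(N)\le 2^{o(N)}$. Thus Theorem 3.5 proves both (a) and (b).

For (c), suppose that $s_L(N)<2^{N-1}$ for some $N\geq 2k+1$. Lemma 3.1 gives a deterministic automaton agreeing with $L$ on $\Sigma_N^*$. Since $2\max\{k,k_N\}+1\le N$, it accepts $L$ by Lemma 3.3, a contradiction. □

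### 3.4. Speed-up for streaming and communication

By Theorem 3.5, the one-pass space $\log s_L(N)$ is either $O(\log N)$, or at least $N-1$ infinitely often. The bounds in Theorem 3.4 also cover algorithms whose space grows with the input length. In the next theorem, an algorithm may depend arbitrarily on $N$ and $m$, and it knows its position in the input for free.

THEOREM 3.7. *Let $L$ be permutation closed, let $0<\varepsilon,\delta<1$ be fixed, and let $g(m)\ge\log(m+2)$. Suppose that for all $N$ and $m$, a deterministic one-pass algorithm decides $L$ on $\Sigma_N^m$ with $S(N,m)$ bits of memory.*

*(a) If $S(N,m)\le(1-\varepsilon)N+g(m)$ for all $N,m$, then $O(g(m)\log(N+1))$ bits suffice.*

*(b) If $S(N,m)\le N^{1-\delta}g(m)$ for all $N,m$, then $O(g(m)^{1/\delta}\log(N+1))$ bits suffice.*

*The new algorithms are deterministic and one-pass, do not depend on $N$, and use letters only by storing them and testing equality.*

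PROOF. (a) Fix $m$ and let $L'=L\cap\Omega^m$, which is permutation closed. Adding a position counter and a rejecting state to the algorithm gives
$$s_{L'}(N)\le(m+2)\,2^{S(N,m)}\le2^{(1-\varepsilon)N+2g(m)}.$$
This is less than $2^{N-1}$ for all $N\ge N_0=\lfloor(2g(m)+1)/\varepsilon\rfloor+1$. By Theorem 3.4(a), $L'$ has a deterministic register automaton with fewer than $2^{N_0}$ states and dimension less than $N_0$. Its configurations over $\Sigma_N$ take $O(N_0\log(N+1))$ bits.

(b) By considering whether $N^\delta\ge2g(m)$, we get $N^{1-\delta}g(m)\le N/2+(2g(m))^{1/\delta}$. Now apply (a). □

For communication, we must turn a weighted automaton into a protocol. We use the fact that Boolean polynomials of low degree are sparse (cf. Nisan and Szegedy (1994)), followed by a sunflower argument.

THEOREM 3.8. *For every permutation closed $L$, either $c_L(N)=O(\log N)$, or $c_L(N)\ge N-\log(N+1)$ for infinitely many $N$.*

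PROOF. If the second alternative fails, then $r_L(N)<2^N/(N+1)\le\binom N{\lfloor N/2\rfloor}$ for all large $N$. So $L$ is computed by a weighted register automaton of some dimension $k$. Write
$$L(uv)=\sum_x\alpha_u(x)\beta_x(v),$$
where $\alpha_u(x)$ is the weight of reaching configuration $x$ on $u$, and $\beta_x$ is the function computed from $x$.

*A sparse expansion.* For finite $T\subset\Omega$, put $F_T(u,v)=L(\pi(u)v)$, where $\pi$ fixes $T$ pointwise and sends $[u]\setminus T$ outside $[v]$. Then
$$F_T(u,v)=\sum_x\alpha_u(x)\gamma_T(x,v).\tag{5}$$
Here $\gamma_T(x,v)=\beta_{x'}(v)$, and $x'$ is any configuration obtained from $x$ by renaming its letters outside $T$ to letters outside $[v]$. By invariance, these choices do not matter. The value $\gamma_T(x,v)$ depends on $T$ only through $T\cap[x]$. For fixed $T$, it depends on $x$ only through the orbit of $x$ under the permutations fixing $T$ pointwise.

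By (5), for fixed $u,v$ the map $T\mapsto F_T(u,v)$ is a multilinear polynomial of degree at most $k$ in the indicators of $a\in T$, for $a\in[u]$. Its coefficients are the integers
$$E_T(u,v)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}F_{T'}(u,v).$$
They vanish unless $T\subseteq[u]$ and $|T|\le k$, and their sum is $L(uv)$.

The polynomial is Boolean, and its Fourier coefficients are multiples of $2^{-k}$. By Parseval's identity, at most $4^k$ Fourier coefficients are nonzero. Each contributes to at most $2^k$ monomials. Hence $E_T(u,v)\neq0$ for at most $8^k$ sets $T$.

*Reduction to small intersections.* Fix $j\le k$ and let $T=\{a_1,\ldots,a_j\}$. For each $T'\subseteq T$, the Boolean matrix $F_{T'}$ has finite rank by (5), so it has finitely many distinct rows. Hence $E_T$ has finitely many distinct rows and values. Its nonzero entries are therefore partitioned into finitely many rectangles $X\times Y$, where $X$ is a class of strings with equal rows and $Y$ is the set on which that row takes a given nonzero value. Both $X$ and $Y$ are preserved by the permutations fixing $T$ pointwise.

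Fix one such rectangle. For a tuple $y$ of $j$ distinct letters, let $\pi_y$ be a permutation sending $(a_1,\ldots,a_j)$ to $y$. Define
$$A(u)=\{y:u\in\pi_yX\},\qquad B(v)=\{y:v\in\pi_yY\}.$$
These sets do not depend on the choice of $\pi_y$, and $A(\pi u)=\pi A(u)$. If $y\in A(u)\cap B(v)$, then $E_{[y]}(u,v)$ is the nonzero value of the rectangle. Thus
$$|A(u)\cap B(v)|\le t:=k!\,8^k\quad\text{for all }u,v\in\Omega^*.\tag{6}$$
Suppose that the players list the common tuples over $\Sigma_N$, for each of the finitely many choices of $j$ and the rectangle. Then they know all nonzero coefficients, and hence $L(uv)$.

*The protocol.* We list the common tuples extending a partially specified tuple $p$, starting with no coordinate specified. If $p$ is complete, two bits suffice.

Otherwise, call the set of letters in the unspecified coordinates of a tuple its *petal*. Each player chooses a maximal family with pairwise disjoint petals among his or her own tuples over $\Sigma_N$ that extend $p$. The two families cannot both have more than $t$ members. If they did, some permutation $\pi$ would map $t+1$ tuples of $A(u)$ to tuples of $B(v)$, contradicting (6) for $\pi u$ and $v$.

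The players exchange one bit each to select a family with at most $t$ members. Its owner sends the at most $kt$ letters in its petals. By maximality, every common tuple extending $p$ has one of these letters in an unspecified coordinate. The players recurse on the at most $k^2t$ resulting extensions of $p$.

The recursion has depth at most $k$. So only a bounded number of bits and letters are sent, and $c_L(N)=O(\log N)$. □

### 3.5. Sharpness of the results

PROPOSITION 3.9. *There are permutation closed languages with each of the following properties.*

*(a) $s_L(N)=r_L(N)=2^N$ for all $N$.*

*(b) $s_L(N)\le N^{O(\log N)}$ for infinitely many $N$, but no simple DFMA accepts $L$.*

*(c) The minimum NFA over $\Sigma_N$ has between $2^{\Omega(\sqrt N)}$ and $2^{O(\sqrt N\log N)}$ states.*

*Moreover, uncountably many permutation closed languages have NFAs with $O(N)$ states, and uncountably many have bounded-error probabilistic automata with $N^{O(1)}$ states.*

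PROOF. (a) Take the strings in which every letter occurs an even number of times. After repeated rows and columns are deleted, the Hankel matrix is an identity matrix of order $2^N$.

(b) Let $D=\{d_1<d_2<\cdots\}$ with $d_{i+1}\ge2^{d_i}$. Take the strings that have no repeated letter and whose length is in $D$. For $N=d_i$, prefixes listing different subsets of $\Sigma_N$ have different rows, so $s_L(N)\ge2^N$. For $N=d_{i+1}-1$, every accepted string has length at most $d_i$, so $s_L(N)\le(N+1)^{d_i}+1$.

(c) Take the strings $zuzv$, where $z$ is a letter outside $[uv]$, such that either $u$ has a repeated letter, or $v$ has none and $|v|\le\sqrt{|u|}$. An NFA guesses which condition holds. For the second condition it may assume $|u|<N$, so it stores at most $\sqrt N$ letters of $v$. This gives the upper bound.

For the lower bound, let $zu$ list $\Sigma_N$, and fix a set $Z$ of $\lfloor\sqrt{N-1}\rfloor$ letters other than $z$. For each $X\subseteq Z$, pair the prefix consisting of $zuz$ and a list of $X$ with a suffix listing $Z\setminus X$. Each pair is accepted, but for two different sets one of the crossed concatenations is rejected. So at least $2^{|Z|}$ states are needed.

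Now let $D$ be any set of positive integers. Consider the strings that have a repeated letter or a length in $D$. Over $\Sigma_N$, an NFA with $O(N)$ states either guesses a repeated letter or counts up to $N$. Different sets $D$ give different languages.

For the probabilistic claim, take the strings $z\,b_1\cdots b_m\,z\,v$ in which $z,b_1,\ldots,b_m$ are distinct, $m\in D$, and $v$ is a concatenation, in any order, of the blocks $b_ib_j$ with $i<j$. Over $\Sigma_N$, the automaton checks that $z$ occurs exactly twice, that $m<N$ and $m\in D$, and that $v$ consists of at most $N^2$ blocks, each of two different letters. Identify $a_i$ with $i$. It remains to test the identity
$$\sum_{i<j}X^{b_i}Y^{b_j}=\sum_{\text{blocks }bc\text{ of }v}X^bY^c,$$
which also forces the $b_i$ to be distinct. The coefficients are at most $N^2$ and the degree is at most $2N$. Choose a prime $p$ with $10N^2<p<20N^2$, and evaluate both sides at a random point of $\mathbb F_p^2$. This takes one pass and $O(\log N)$ bits, and errs with probability at most $2N/p\le1/5$. Again, different sets $D$ give different languages. □

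Part (a) shows that the base 2 in both thresholds is optimal. Part (b) shows that the hypothesis of Theorem 3.5 cannot be weakened to infinitely many $N$, and part (c) shows that NFA size has no such gap. Since there are only countably many register automata, the last two examples rule out the analogous characterizations by nondeterministic and probabilistic size.

## 4. Concluding remarks

We have characterized simple DFMAs and weighted register automata by the growth of their restrictions to finite alphabets. In both cases, any bound of the form $O((2-\varepsilon)^N)$ forces a single finite description that uses only equality tests. Thus these models capture all invariant deterministic and linear computations below this growth rate.

Three questions are not settled by our proofs. The first is the exact threshold for DFAs in Theorem 3.5, which lies between $2^{N-1}$ and $2^N$. The second is whether the bound $2^{o(\sqrt N)}$ for two complementary NFAs can be relaxed to $2^{o(N)}$; the square root enters only through Proposition 2.5. The third concerns algorithms that make a fixed number of passes with $o(N)$ bits. Theorem 3.8 gives their languages logarithmic communication complexity, but it does not give an algorithm with logarithmic space and the same number of passes.

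## References

Aho, A. V., Ullman, J. D. and Yannakakis, M. (1983), On notions of information transfer in VLSI circuits, Proceedings of the 15th ACM Symposium on Theory of Computing, pp. 133–139.

Anderson, M. and Dawar, A. (2017), On symmetric circuits and fixed-point logics, Theory of Computing Systems, 60:521–551.

Angluin, D. (1987), Learning regular sets from queries and counterexamples, Information and Computation, 75:87–106.

Benedikt, M., Ley, C. and Puppis, G. (2010), What you must remember when processing data words, Proceedings of the 4th Alberto Mendelzon Workshop on Foundations of Data Management.

Berman, J. (1995), Free spectra gaps and tame congruence types, International Journal of Algebra and Computation, 5:651–672.

Bojańczyk, M., Klin, B. and Lasota, S. (2014), Automata theory in nominal sets, Logical Methods in Computer Science, 10(3).

Bojańczyk, M., Klin, B. and Moerman, J. (2021), Orbit-finite-dimensional vector spaces and weighted register automata, Proceedings of the 36th Symposium on Logic in Computer Science; arXiv:2104.02438.

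Deligne, P. (2007), La catégorie des représentations du groupe symétrique $S_t$, lorsque $t$ n'est pas un entier naturel, In Algebraic Groups and Homogeneous Spaces, pp. 209–273, Tata Institute of Fundamental Research.

Francez, N. and Kaminski, M. (2003), An algebraic characterization of deterministic regular languages over infinite alphabets, Theoretical Computer Science, 306:155–175.

Indyk, P. and Woodruff, D. (2005), Optimal approximations of the frequency moments of data streams, Proceedings of the 37th ACM Symposium on Theory of Computing, pp. 202–208.

Kaminski, M. and Francez, N. (1994), Finite-memory automata, Theoretical Computer Science, 134:329–363.

Klin, B., Lasota, S. and Toruńczyk, S. (2021), Nondeterministic and co-nondeterministic implies deterministic, for data languages, Proceedings of the 24th International Conference on Foundations of Software Science and Computation Structures.

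Nisan, N. and Szegedy, M. (1994), On the degree of Boolean functions as real polynomials, Computational Complexity, 4:301–313.

Sagan, B. E. (2001), The Symmetric Group, 2nd edition, Springer.

Sakamoto, H. (1998), The learnability of simple deterministic finite-memory automata via queries, Bulletin of Informatics and Cybernetics, 30(1):93–108.

Yaghoubi, O., Bojańczyk, M., Lopez, A. and Stefański, R. (2026), Regularity as seen by Alice and Bob, arXiv:2607.13782.
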